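# Overparameterization Saves Communication: The Trade-off Between Width and Bits in Distributed Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must $K$ agents exchange to train a neural network to near-zero loss on $N$ samples? Song et al. (2022) showed that the answer need not grow with the model size, using algorithms that send on the order of $KN$ bits. We show that the answer *decreases* with the model size, and we determine the rate. For Gaussian inputs and a two-layer ReLU network with $m$ neurons and polynomially bounded weights, the optimal cost among protocols with polylogarithmically many rounds is
$$\widetilde\Theta\,(N+KN/m)\quad\text{bits}.$$
This holds in every input dimension that makes the network overparameterized by a logarithmic factor. It also holds at any constant depth, provided that there are at most $N/\operatorname{polylog}N$ parameters above the first layer. With no limit on rounds we prove a lower bound of $\widetilde\Omega(N+N\sqrt{K/m})$, so $\widetilde O(N)$ bits suffice if and only if $m=\widetilde\Omega(K)$. The lower bounds allow shared randomness, unlimited computation and free broadcast. The tight bound follows from a general principle: in the parameter count that limits memorization, the input dimension is replaced by the number of bits that an average agent uploads.

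## 1 Introduction

Modern networks often have far more parameters than training samples, and the samples are often spread over many machines. Model size is then regarded as a burden, since larger models have longer gradients.

Song, Tsaknakis, Yau, Wai and Hong [2022] asked for the least number of bits needed to drive the training loss of an overparameterized model to nearly zero. For well-conditioned linear regression, they projected the gradients to about $N$ dimensions and obtained $\widetilde O(N)$ bits per agent. They compressed the largest weight matrix of a network with at least $N$ first-layer neurons in the same way. They also proved a lower bound of order $KN\log(N/\epsilon)$ for deterministic protocols and an abstract class of overparameterized maps.

In the hard instance for that bound, *every* agent holds $N$ equations. It therefore does not tell us whether the factor $K$ is needed when the agents have $N$ samples in total, or how the architecture matters. This leads to the following question.

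> **(Q)** For a given network, how many bits are needed to fit $N$ samples split among $K$ agents? Can a wider network be trained with fewer bits?

**Related Works.** Bit lower bounds for distributed optimization begin with Tsitsiklis and Luo [1987]. Later results treat linear systems, regression and convex programs [Vempala et al., 2020; Korhonen and Alistarh, 2021; Ghadiri et al., 2024]. Acharya et al. [2019] learn norm-bounded linear models with communication sublinear in the dimension. These results do not address the width of a nonlinear model.

On one machine, about $N/d$ neurons memorize $N$ generic points in $\mathbb R^d$ [Baum, 1988; Bubeck et al., 2020]. Our algorithm borrows their idea of assigning groups of samples to separate neurons. Rajput et al. [2021] and Vardi et al. [2022] count the bits needed to *store* a memorizing network, whereas we count those needed to *find* one. Bubeck and Sellke [2021] show that robust interpolation requires overparameterization. Like them, we assume a Lipschitz parametrization with bounded weights and use a covering argument. The sources of our other tools are credited in Section 3.

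**Contributions.** Let $m$ be the width of the first layer, and let $p$ count the parameters outside its weight matrix.

**(i)** We prove that an $r$-round protocol with $B$ uploaded bits can fit the data only if $N\le\widetilde O\big(r(p+mB/K)\big)$. For any number of rounds, we prove $N\le \widetilde O\big(p+mB^2/(KN)\big)$. Neither bound depends on the input dimension.

**(ii)** We give a deterministic algorithm that trains a ReLU network with $\widetilde O(N+KN/m)$ bits in logarithmically many rounds. At width $m\ge K$, this saves a factor of about $K$ over the $KN$ benchmark.

To our knowledge, this is the first tight trade-off between network width and communication. The bounds match, up to logarithms, for polylogarithmically many rounds. For unlimited rounds they determine the width at which the cost falls to $\widetilde O(N)$, but they leave a gap at smaller widths. All results concern training loss on Gaussian inputs.

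## 2 The System Model

There are $K$ agents and $N=Kn\ge4$ samples. Agent $k$ holds $(x_{kj},y_{kj})_{j\le n}$. The agents wish to minimize
$$f(\theta)=\frac12\sum_{k=1}^K\sum_{j=1}^n\big(G(x_{kj};\theta)-y_{kj}\big)^2 .$$
We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and $\mu(g)$ for $\int g\,d\mu$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. Tildes hide powers of $\log N$.

**Assumption 1.** *The pairs $(x_{kj},y_{kj})$ are independent, $x_{kj}\sim\gamma$, and $|y_{kj}|\le1$.*

**Assumption 2.** *The model is $G(x;\theta)=g_v(Wx)$, where $\theta=(W,v)$, $W\in\mathbb R^{m\times d}$ and $v\in\mathcal V\subseteq\mathbb R^p$. For some $\Lambda\ge2$, all admissible parameters satisfy $\|W\|_F\le\Lambda$, $\|v\|\le\Lambda$, and*
$$|g_v(u)-g_{v'}(u')|\le\Lambda\|u-u'\|+\Lambda(1+\|u\|)\|v-v'\|\qquad\forall\,u,u'\in\mathbb R^m.$$

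A fully connected network with parameter norm at most $R\ge2$, and with 1-Lipschitz activations vanishing at zero, satisfies Assumption 2 with $\Lambda=R^{O(\text{depth})}$. A two-layer network with biases has $p=2m+1$. Our bounds depend on $\Lambda$ only through
$$\ell:=\log(N\Lambda).$$

## 3 Communication Complexity Lower Bounds for Randomized Algorithms

We prove the lower bounds in the blackboard model. It contains the coordinator model, with messages from the coordinator made free.

**Definition 1** (Protocols). *The agents have shared and private randomness, and they write bits on a public board using Borel rules. The board and the shared randomness determine who writes next, when to stop, and which admissible $\theta$ to output. A $B$-bit protocol always writes at most $B$ bits. A turn is a maximal run of bits written by one agent. For an integer $r\geq1$, an $r$-round protocol always has at most $rK$ turns.*

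**Definition 2** (Fitting balanced labels). *Labels are balanced if they are fixed signs with $|\sum_{k,j}y_{kj}|\le N/10$. A protocol fits them if $f(\theta)\le N/200$ with probability at least $3/4$.*

The labels may be known to everyone in advance, and only constant accuracy per sample is required.

**Theorem 3.1.** *Suppose Assumptions 1–2 hold. If a $B$-bit, $r$-round protocol fits some balanced labels, then $B\ge N/20$ and*
$$N\le C\,r\Big(\ell\,p+\ell^4\,m\,\frac BK\Big).$$

The model has $p+md$ parameters. Up to the factor $r$ and logarithms, Theorem 3.1 says that it memorizes no more than it could in input dimension $B/K$. The next result removes the restriction on rounds.

**Theorem 3.2.** *Suppose Assumptions 1–2 hold. If a $B$-bit protocol fits some balanced labels, then $B\ge N/20$ and*
$$N\le C\,\ell\Big(p+m\,\frac{B^2}{KN}\Big).$$

The proofs are in Appendices A–D. The obstacle is that a union bound over the $2^B$ possible outputs gives only $B=\Omega(N)$. We need a much shorter description of the trained network.

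The transcript reveals about $B/N$ bits on a typical sample. We show that the posterior of such a sample can be simulated, to the accuracy that the network sees, inside a random subspace of dimension $H=\widetilde O(B/N)$. The subspace is independent of the transcript, so *the same one serves all $K$ agents*. We take one subspace for each $j\le n$. The restriction of the network to these subspaces has only $p+mnH=p+\widetilde O(mB/K)$ parameters. For each possible restriction we build a mean-one martingale along the protocol. Fitting the data forces one of these martingales to grow exponentially, which is impossible if there are too few of them.

Restriction to a random subspace was used by Klartag and Regev [2011] and, in Gaussian space, by Ghazi et al. [2018]. The simulation in Lemma B.1 combines rejection sampling from shared randomness [Harsha et al., 2010] with the small Gaussian steps used in relative entropy coding [Flamich et al., 2020; Theis et al., 2022]. Lemma B.3 is in the spirit of reverse hypercontractivity for resampling operators [Mossel et al., 2013]. We prove the forms that we need.

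## 4 An Algorithm Achieving the Optimal Communication Complexity

We now use the coordinator model and count bits in both directions. Each neuron is trained on its own group of samples, by only the agents that hold them. A negative bias keeps the neuron inactive on all other samples.

Let $m\le N$, and let $C_0$ be a large absolute constant. For $0<\epsilon\le N$, set
$$S=\lceil N/m\rceil,\quad H=\lceil C_0S\log N\rceil,\quad T=\lceil\log_4(9N/\epsilon)\rceil,\quad R_t=3\sqrt S\,2^{-t}.$$
List the samples agent by agent, and cut the list into $\lceil N/S\rceil\le m$ consecutive groups of size at most $S$. For a group $I$, let $A$ have as rows the first $H$ coordinates of its inputs, divided by $\sqrt H$. Let $b=(y_i+2)_{i\in I}$, and let $(A_k,b_k)$ be the part held by agent $k$.

---

**Algorithm 1** One Neuron per Group

1. `Initialize:` For each group $I$, set $u^0=0$.
2. **for** $t=0,\dots,T-1$, in all groups in parallel, **do**
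3. &emsp;`Compute:` Each agent in the group forms $A_k^\top(b_k-A_ku^t)$.
4. &emsp;`Quantize:` It clips each entry to $[-2R_t,2R_t]$, rounds to the nearest multiple of $R_t/(4S\sqrt H)$, and uploads the result.
5. &emsp;`Update:` The coordinator returns the sum $q^t$ to the agents in the group. Set $u^{t+1}=u^t+q^t$.
6. **end for**
7. `Return:` $G(x)=-1+\sum_I\operatorname{ReLU}(\langle w_I,x\rangle-1)$, where $w_I$ is $u^T/\sqrt H$ padded with zeros.

---

**Theorem 4.1.** *Suppose Assumption 1 holds and $d\ge H$. With probability at least $1-1/N$, Algorithm 1 returns a network with $f(\theta)\le\epsilon$ and parameter norm $O(\sqrt m)$. It uses $T$ rounds and*
$$O\Big(\Big(N+\frac{KN}m\Big)\log^2\!N\,\log\frac{9N}\epsilon\Big)\quad\text{bits}.$$

The proof is in Appendix E. The condition $d\ge H$ asks only for $md\ge CN\log N$. A deeper ReLU network computes the same function by passing the nonnegative sum through one neuron in each further layer.

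**Corollary 4.2.** *Fix a constant $a\ge2$, and let $N$ be large. Consider a fully connected ReLU architecture of depth at most $a$, with parameter norm at most $N^a$, first-layer width $m\le N$, and $d\ge H$. Suppose that it has two layers, or that $p\le N/\log^{a+2}N$. Let $N^{-a}\le\epsilon\le N/200$, and require $f(\theta)\le\epsilon$ with probability at least $3/4$ for all data satisfying Assumption 1.*

1. *Among protocols with at most $\log^aN$ rounds, the optimal cost is $\widetilde\Theta(N+KN/m)$ bits.*
2. *With unlimited rounds, the optimal cost is $\widetilde\Omega(N+N\sqrt{K/m})$. It is $\widetilde O(N)$ if and only if $m=\widetilde\Omega(K)$.*

*Proof.* Theorem 4.1 gives the upper bounds, with any inadmissible output replaced by the zero network. For the lower bounds, $\ell=O(\log N)$. For two layers, $p\le3m$ and $B\ge N/20$, so the term containing $p$ in each of Theorems 3.1–3.2 is absorbed by the other term. In the second case, the term containing $p$ is $o(N)$. Rearranging gives the claims. $\square$

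**Remark.** Some condition on $p$ is necessary. With probability $1-O(1/N)$, the first coordinates of the inputs lie in $[-N,N]$ and are $N^{-3}$-separated. The agents can upload them to precision $N^{-4}$, and the labels to precision $\sqrt{\epsilon/N}$. A piecewise linear function with at most $2N$ breakpoints, constant near each reported value, then fits the data. Thus $m=1$ and $p=O(N)$ allow $O(N\log(N/\epsilon)+N\log N)$ bits.

# A Preparations for the Lower Bounds

## A.1 Notation

Fix the randomness of the protocol so that it still fits the labels with probability at least $3/4$. Let $\tau$ be its transcript and $\theta(\tau)$ its output.

A *history* $\pi$ is the empty transcript $\emptyset$ or a transcript at the end of a turn. We consider only histories of positive probability. They form a finite tree. The inputs leading to $\pi$ form a product set $A_1^\pi\times\dots\times A_K^\pi$. Given $\pi$, the inputs of agent $k$ therefore have law $\nu_k^\pi=\gamma^n(\cdot\mid A_k^\pi)$. If agent $k$ speaks after $\pi$, then the other sets stay unchanged, and
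$$\sum_{\pi'\text{ child of }\pi}\mathbb P(\pi'\mid\pi)\,\nu_k^{\pi'}=\nu_k^\pi.\tag{1}$$

Let $h_{kj}^\pi(x_j\mid x_{<j})$ be the conditional density of the $j$th input under $\nu_k^\pi$, relative to $\gamma$. We define it everywhere as a ratio of partial integrals of $\mathbf 1_{A_k^\pi}$, and set it to $1$ when the denominator vanishes.

With $\operatorname{clip}$ denoting projection to $[-1,1]$, define the scores
$$\varphi_{kj}^\theta(x)=\tfrac12\big(1+y_{kj}\operatorname{clip}G(x;\theta)\big)\in[0,1].$$
We have $\varphi^\theta_{kj}\ge1-|G-y_{kj}|/2$. By Cauchy–Schwarz, the scores sum to at least $0.95N$ when $f\le N/200$. Together with the balance of the labels, this gives
$$\mathbb E\sum_{k,j}\varphi_{kj}^{\theta(\tau)}(x_{kj})\ge0.71N,\qquad \sum_{k,j}\gamma(\varphi_{kj}^\theta)\le0.55N\quad\forall\,\theta.\tag{2}$$

Let $T_\rho g(x)=\int g(\rho x+\sqrt{1-\rho^2}\,\xi)\,\gamma(d\xi)$. The hypercontractive inequality of Nelson [1973] states that
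$$\|T_\rho g\|_{L^q(\gamma)}\le\|g\|_{L^{1+\rho^2(q-1)}(\gamma)}\qquad(0\le\rho\le1,\ q\ge1).$$
In particular, for $L\geq 0$,
$$0\le g\le e^L,\quad\gamma(g)\le1\qquad\Longrightarrow\qquad\|T_\rho g\|_q\le e^{L\rho^2(q-1)}.\tag{3}$$

## A.2 Useful Lemmas

The first lemma is the standard description-length inequality.

**Lemma A.1.** *Let $Q_s\ge0$ be countably many random variables with $\mathbb EQ_s\le1$. Let $\alpha(s)>0$ satisfy $\sum_s\alpha(s)\le1$. For every random index $\hat s$,*
$$\mathbb E\log Q_{\hat s}\le\mathbb E\log(1/\alpha(\hat s)).$$

*Proof.* By Jensen's inequality, $\mathbb E\log(\alpha(\hat s)Q_{\hat s})\le\log\mathbb E\sum_s\alpha(s)Q_s\le0$. $\square$

Apply this to the at most $2^B$ outputs, with uniform weights and
$$Q_\theta=\exp\Big(t\sum_{k,j}\big(\varphi^\theta_{kj}(x_{kj})-\gamma(\varphi^\theta_{kj})\big)-t^2N/8\Big).$$
Hoeffding's lemma gives $\mathbb EQ_\theta\le1$. With $t=0.64$, (2) yields $0.05N\le B\log2$. This proves $B\ge N/20$ in both theorems.

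Both theorems are now trivial if $B>N^2$. We assume $B\le N^2$ and set
$$L=100(1+B/N)\le2100B/N.\tag{4}$$

**Lemma A.2.** *Call $(k,j)$ exposed if $h_{kj}^\pi(x_{kj}\mid x_{k,<j})>e^L$ for some history $\pi$ on the path to $\tau$. The expected number of exposed pairs is at most $0.03N$.*

*Proof.* Bayes' rule gives $h_{kj}^\pi=\mathbb P(\pi\mid x_{k,\le j})/\mathbb P(\pi\mid x_{k,<j})$. Given $x_{k,\le j}$, the process $1/h_{kj}^\pi$ is thus a nonnegative supermartingale starting at $1$. In particular, the negative part of $\log h_{kj}^\tau$ has mean at most $1$.

Also, $\prod_{k,j}h_{kj}^\tau=1/\mathbb P(\tau)$ almost surely, so $\sum_{k,j}\mathbb E\log h_{kj}^\tau\le B$. Markov's inequality gives
$$\sum_{k,j}\mathbb P(h_{kj}^\tau>e^{L/2})\le 2(B+N)/L=0.02N.$$
Stop the supermartingale when $h_{kj}^\pi$ first exceeds $e^L$. From there, Markov's inequality bounds the probability that $h_{kj}^\tau\le e^{L/2}$ by $e^{-L/2}\le0.01$. $\square$

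In Appendices A–D, $H$ is an integer to be chosen, and $0<\beta\le1/2$. Let $M=(M_1,\dots,M_n)$ consist of independent $d\times H$ standard Gaussian matrices, independent of the data.

**Lemma A.3.** *There is a countable family of tuples $s=(s_1,\dots,s_n)$ of continuous functions on the unit ball of $\mathbb R^H$, with positive weights $\alpha(s)$ summing to at most $1$, that has the following property. For every $\theta$ and $M$, one can measurably choose $\hat s=\hat s(\theta,M)$ so that*
$$|\hat s_j(z)-G(M_jz;\theta)|\le\beta\qquad\forall\,j,\ \|z\|\le1,$$
$$\mathbb E_M\log(1/\alpha(\hat s))\le C(p+mnH)\log(\Lambda nH/\beta).$$

*Proof.* For each integer $a\ge1$, take $\beta/(4\Lambda a)$-nets of $\mathcal V$ and of the Frobenius ball of radius $a$ in $\mathbb R^{m\times nH}$. By the volume bound, we may take at most $(9\Lambda^2a^2/\beta)^{p+mnH}$ pairs $(\hat v,\hat A)$ of net points. Each defines $s_j(z)=g_{\hat v}(\hat A_jz)$. Divide the weight $1/(a(a+1))$ equally among them.

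Given $\theta$ and $M$, take $a=\lfloor\|WM\|_F\rfloor+1$ and round $(v,WM)$ to these nets. Assumption 2 gives the approximation. The second claim follows from $\mathbb Ea\le1+\Lambda\sqrt{nH}$ and Jensen's inequality. $\square$

We write $\varphi_{kj}^s(z)=\frac12(1+y_{kj}\operatorname{clip}s_j(z))$.

# B Evaluating a Posterior in a Random Subspace

## B.1 Probes

In this subsection, $M$ is a single $d\times H$ matrix. A *probe* for a law $\nu$ on $\mathbb R^d$ is a probability kernel $\sigma^M$ on pairs $(x,z)\in\mathbb R^d\times\mathbb R^H$ with $\|z\|\le1$, such that $x\sim\nu$ when $M$ is standard Gaussian.

**Lemma B.1.** *Let $L\ge1$, $0<\delta\le1/4$ and $H\ge CL\log^3(L/\delta)$. Every law $\nu=h\gamma$ has a probe such that, for every fixed matrix $W$,*
$$\mathbb P\big(h(x)\le e^L\ \text{ and }\ \|W(x-Mz)\|>\delta\|W\|_F\big)\le4\delta.$$
*If $h$ depends jointly measurably on a parameter, so does the probe.*

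*Proof.* Let $\omega=\nu(h\le e^L)$. If $\omega\le\delta$, draw $x\sim\nu$ and set $z=0$. Otherwise, with probability $1-\omega$, draw $x$ from $\nu(\cdot\mid h>e^L)$ and set $z=0$. It remains to treat $\nu(\cdot\mid h\le e^L)$, whose density $\bar h$ is at most $e^L/\delta$. Set
$$L'=L+2\log\tfrac1\delta,\quad q=\lceil C_1\log\tfrac L\delta\rceil,\quad\kappa=\frac1{2qL'},\quad J=\Big\lceil\frac1\kappa\log\frac{8L'}{\delta^2}\Big\rceil,\quad t_i=(1-\kappa)^i.$$
For a large absolute constant $C_1$, we have $J2^{2-q}\le\delta$. The hypothesis on $H$ gives $H\ge64J$.

**Step 1: Split the sample into small increments.** For independent $g_0,\dots,g_{J-1},\xi\sim\gamma$, put
$$Y_0=0,\qquad Y_{i+1}=Y_i+\sqrt{\kappa t_i}\,g_i,\qquad x=Y_J+\sqrt{t_J}\,\xi.$$
Then $x\sim\gamma$. Reweight the joint law by $\bar h(x)$, so that $x\sim\bar h\gamma$. Define
$$D_i=\int\bar h(Y_i+\sqrt{t_i}\,u)\,\gamma(du),\qquad\eta_i(u)=\bar h(Y_i+\sqrt{t_i}\,u)/D_i.$$
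Under the new law, given the past, $g_i$ has density $\varrho_i=T_{\sqrt\kappa}\eta_i$, and $\xi$ has density $\eta_J$.

The process $1/D_i$ is a nonnegative supermartingale starting at $1$. Call $i$ *good* if $D_i\ge\delta$. By the maximal inequality, all $i\le J$ are good except with probability $\delta$. For good $i$ we have $\eta_i\le e^{L'}$, so (3) gives $\|\varrho_i\|_q\le e^{1/2}<2$. Hence
$$\gamma\big((\varrho_i-4)_+\big)\le4^{1-q}\gamma(\varrho_i^q)\le2^{2-q}\le\delta/J.$$

**Step 2: Draw the increments from the columns of $M$.** If $i$ is not good, draw $g_i$ with private randomness and declare failure. If $i$ is good, then with probability $\gamma((\varrho_i-4)_+)$ draw $g_i$ privately from the law proportional to $(\varrho_i-4)_+\gamma$, and declare failure.

In the remaining case, scan the unread columns of $M$, accepting a column $g$ with probability $\min(\varrho_i(g),4)/4$. Let $g_i$ be the first accepted column. If the columns run out, continue with private Gaussian vectors and declare failure. Finally, draw $\xi$ privately.

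Unread columns are independent of the past, so $x$ has exactly the required law. Each scanned column is accepted with conditional probability at least $1/8$. The columns therefore run out with probability at most
$$\mathbb P(\operatorname{Bin}(64J,1/8)<J)\le e^{-3J}\le\delta.$$
Without failure, $Y_J=Mz$ for a vector with $\|z\|^2=\sum_{i<J}\kappa t_i\le1$. On failure, set $z=0$.

**Step 3: Bound the remainder.** For $W\neq0$, diagonalizing $W^\top W$ gives $\int\exp\big(\|Wu\|^2/(4\|W\|_F^2)\big)\gamma(du)\le\sqrt2$. If $J$ is good, it follows that
$$\mathbb P\big(\|W\xi\|^2>8L'\|W\|_F^2\mid\text{past}\big)\le\sqrt2\,e^{-L'}\le\delta.$$
Outside this event, $\|W(x-Y_J)\|\le\delta\|W\|_F$, because $t_J\le\delta^2/(8L')$. The four exceptional events have total probability at most $4\delta$. Every step of the construction is measurable in the parameter. $\square$

## B.2 An Estimator for $n$ Dependent Samples

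The samples of an agent need not be independent under the posterior. We therefore generate them in order, and use a probe for each one with a small probability $\beta$.

Let $\nu$ be a law on $(\mathbb R^d)^n$ with conditional laws $\nu_j=\nu_j(\cdot\mid x_{<j})$. For each $j$ and $x_{<j}$, let $\sigma_j$ be a probe for $\nu_j$ that uses $M_j$. Let $U\ge0$ be a bounded function of $x_{\le n}$, and let $\psi_j=\psi_j(x_{\le j},z,M_j)\in[0,1]$. Define
$$Z_n=U,\qquad Z_{j-1}(x_{<j})=(1-\beta)\,\nu_j(Z_j)+\beta\,\sigma_j\big((1+\psi_j)Z_j\big),\qquad Z[U,\psi]=Z_0.\tag{5}$$
For fixed $M$, this integrates $U$ against a finite measure, and it is nondecreasing in $\psi$. The only matrices on which $Z_j$ depends are $M_{j+1},\dots,M_n$.

Fix functions $\varphi_j(x_{\le j})\in[0,1]$, and let $\Phi=\sum_j\varphi_j$. We say that $\psi$ *tracks* $\varphi$ if $\mathbb E_{M_j}\sigma_j(|\psi_j-\varphi_j|)\le2\beta$ for all $j$ and $x_{<j}$.

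**Lemma B.2.** *If $\psi$ tracks $\varphi$, then $\mathbb E_MZ[1,\psi]\le e^{5\beta^2n}\,\nu(e^{\beta\Phi})$.*

*Proof.* The $x$-marginal of $\mathbb E_{M_j}\sigma_j$ is $\nu_j$. Averaging (5) thus gives $\mathbb E_MZ[1,\psi]=\mathbb E\prod_j(1+\beta\psi_j)$, where every sample on the right is generated by its probe. These samples have joint law $\nu$.

Put $\Delta_j=|\psi_j-\varphi_j|$. Its conditional mean given the past is at most $2\beta$. Since $e^u\le1+2u$ on $[0,1]$, we get $\mathbb Ee^{\sum_j\Delta_j}\le e^{4\beta n}$. Hölder's inequality and $0\le\Phi\le n$ now give
$$\mathbb Ee^{\beta\Phi+\beta\sum_j\Delta_j}\le\nu\big(e^{\beta\Phi/(1-\beta)}\big)^{1-\beta}e^{4\beta^2n}\le\nu(e^{\beta\Phi})^{1-\beta}e^{5\beta^2n}\le\nu(e^{\beta\Phi})\,e^{5\beta^2n}.\qquad\square$$

**Lemma B.3.** *Let $\mu$ have conditional laws $\mu_j=w_j\nu_j$, with $\mathrm{KL}(\mu\|\nu)<\infty$. Let $\lambda\ge1$ and $\bar w_j=\min(w_j,\lambda)$. Suppose that, for all $j$ and $x_{<j}$,*
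$$\mathbb E_{M_j}\sigma_j\big(\bar w_j|\psi_j-\varphi_j|\big)\le4\beta,\qquad\mathbb E_{M_j}\big[\sigma_j(\bar w_j)^2\big]\le6.$$
*Then*
$$\mathbb E_M\log Z[U,\psi]\ge\mu(\log U)-\mathrm{KL}(\mu\|\nu)+\beta\mu(\Phi)-2\beta\sum_j\mathbb E_\mu\nu_j\big((w_j-\lambda)_+\big)-30\beta^2n.$$

*Proof.* Let $u_j=\mathbb E_M\log Z_j$ and $e_j=\nu_j((w_j-\lambda)_+)$. We show that, for each $x_{<j}$,
$$u_{j-1}\ge\mu_j(u_j)-\mathrm{KL}(\mu_j\|\nu_j)+\beta\mu_j(\varphi_j)-2\beta e_j-30\beta^2.\tag{6}$$
Integrating under $\mu$ and summing then proves the lemma, by the chain rule for relative entropy. We may assume that the right side of (6) is finite.

For a fixed finite measure, the map $u\mapsto\log\int e^u$ is convex. With $V=e^{u_j}$, Jensen's inequality over $M_{j+1},\dots,M_n$ gives
$$u_{j-1}\ge\mathbb E_{M_j}\log\big[(1-\beta)\nu_j(V)+\beta\sigma_j((1+\psi_j)V)\big].$$
Set $w'=V/\nu_j(V)$ and $D=\mathrm{KL}(\mu_j\|w'\nu_j)$. Then
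$$\log\nu_j(V)=\mu_j(u_j)-\mathrm{KL}(\mu_j\|\nu_j)+D.$$
Let $g=\min(w',\bar w_j)$ and $\zeta=\beta\big(\sigma_j((1+\psi_j)g)-1\big)\ge-1/2$. We obtain
$$u_{j-1}\ge\log\nu_j(V)+\mathbb E\log(1+\zeta)\ge\log\nu_j(V)+\mathbb E\zeta-\mathbb E\zeta^2.$$

Pinsker's inequality gives $\nu_j(w_j-g)\le\sqrt{D/2}+e_j$. The two hypotheses therefore imply
$$\mathbb E\zeta\ge\beta\big(\mu_j(\varphi_j)-2\sqrt{D/2}-2e_j-4\beta\big),\qquad\mathbb E\zeta^2\le\beta^2(1+4\cdot6).$$
Since $D-2\beta\sqrt{D/2}\ge-\beta^2/2$, inequality (6) follows. $\square$

**Corollary B.4.** *If $\psi$ tracks $\varphi$, then $\mathbb E_M\log Z[1,\psi]\ge\log\nu(e^{\beta\Phi})-32\beta^2n$.*

*Proof.* Apply Lemma B.3 with $\mu\propto e^{\beta\Phi}\nu$ and $\lambda=2$. Its hypotheses hold because $\bar w_j\le2$. We have $\beta\mu(\Phi)-\mathrm{KL}(\mu\|\nu)=\log\nu(e^{\beta\Phi})\ge0$, so $\mathrm{KL}(\mu\|\nu)\le\beta n$. Finally, $(w-2)_+\le w\log w-w+1$ gives $\sum_j\mathbb E_\mu e_j\le\mathrm{KL}(\mu\|\nu)$. $\square$

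# C The Proof of Theorem 3.1

We define a potential for each agent, estimate it from the short description $\hat s$, and turn its growth into the growth of a martingale.

The claim is trivial for $r>N$, since $B/K\ge1/20$. Assume $r\le N$, and set
$$\beta=\frac1{400r},\qquad\delta=\frac\beta{2\Lambda^2},\qquad H=\lceil CL\log^3(L/\delta)\rceil.$$
By (4), $nH\le C\ell^3B/K$ and $\log(\Lambda nH/\beta)\le C\ell$.

**Step 1: The potential.** Let $\chi_{kj}^\pi(x_{\le j})$ equal $1$ if $h_{kj}^{\pi'}(x_j\mid x_{<j})\le e^L$ for every history $\pi'$ up to and including $\pi$, and $0$ otherwise. Define
$$\Gamma_k(\pi,\theta)=\log\nu_k^\pi\Big(\exp\Big(\beta\sum_j\chi_{kj}^\pi\varphi_{kj}^\theta\Big)\Big).$$
If agent $k$ speaks after $\pi$, then only $\Gamma_k$ can change. The indicators can only decrease, so (1) gives, for every fixed $\theta$,
$$\sum_{\pi'}\mathbb P(\pi'\mid\pi)\,e^{\Gamma_k(\pi',\theta)}\le e^{\Gamma_k(\pi,\theta)}.\tag{7}$$
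Here and below, the sum runs over the children of the conditioning history.

At the start, Hoeffding's lemma and (2) give $\sum_k\Gamma_k(\emptyset,\theta)\le0.55\beta N+\beta^2N/8$ for every $\theta$. At the end, Jensen's inequality, (2) and Lemma A.2 give $\mathbb E\sum_k\Gamma_k(\tau,\theta(\tau))\ge0.68\beta N$. Thus
$$\mathbb E\sum_k\big[\Gamma_k(\tau,\theta(\tau))-\Gamma_k(\emptyset,\theta(\tau))\big]\ge0.13\beta N-\beta^2N/8.\tag{8}$$

**Step 2: Estimating the potential.** Let $Z_k(\pi;M,s)\ge1$ be the estimator (5) with $\nu=\nu_k^\pi$, $U=1$, the probes of Lemma B.1, and $\psi_j=\chi_{kj}^\pi\varphi_{kj}^s(z)$. It does not involve $\theta$.

Fix any $\theta$, and take $s=\hat s(\theta,M)$. By Lemma A.3, $\psi^-\le\psi\le\psi^+$, where
$$\psi_j^\pm=\chi_{kj}^\pi\cdot\big[\varphi_{kj}^\theta(M_jz)\pm\beta\big]_{[0,1]}$$
and the brackets denote projection to $[0,1]$. The functions $\psi_j^\pm$ depend on $M$ only through $M_j$, as Appendix B.2 requires.

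If $\chi_{kj}^\pi=1$, then $h_{kj}^\pi\le e^L$. Lemma B.1 and Assumption 2 therefore give
$$\mathbb E_{M_j}\sigma_j\big(|\psi_j^\pm-\chi_{kj}^\pi\varphi_{kj}^\theta|\big)\le\beta+\Lambda^2\delta/2+4\delta\le2\beta.$$
So both $\psi^+$ and $\psi^-$ track $(\chi_{kj}^\pi\varphi_{kj}^\theta)_j$. By monotonicity, Lemma B.2 and Corollary B.4, we have for all $k,\pi,\theta$
$$\log\mathbb E_MZ_k(\pi;M,\hat s)\le\Gamma_k(\pi,\theta)+5\beta^2n,\qquad\mathbb E_M\log Z_k(\pi;M,\hat s)\ge\Gamma_k(\pi,\theta)-32\beta^2n.\tag{9}$$

**Step 3: The martingale.** Let $\emptyset=\pi_0,\pi_1,\dots$ be the histories on the path to $\tau$, and let $k_t$ be the speaker in turn $t$. Define
$$Q_s=\prod_t\frac{Z_{k_t}(\pi_t;M,s)}{\sum_{\pi'}\mathbb P(\pi'\mid\pi_{t-1})\,Z_{k_t}(\pi';M,s)}.$$
For fixed $M$ and $s$, each factor has conditional mean $1$. Hence $\mathbb EQ_s=1$.

Now condition on $\tau$, and put $\theta=\theta(\tau)$ and $\hat s=\hat s(\theta,M)$. The matrices remain standard Gaussian, so (9) holds for this $\theta$ at every history, including those off the realized path. By Jensen's inequality, (9) and (7), the expected logarithm of the $t$th denominator is at most $\Gamma_{k_t}(\pi_{t-1},\theta)+5\beta^2n$. We bound the numerators by (9) and telescope over the at most $rK$ turns:
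$$\mathbb E_M\log Q_{\hat s}\ge\sum_k\big[\Gamma_k(\tau,\theta)-\Gamma_k(\emptyset,\theta)\big]-37\beta^2rN.$$
By (8) and the choice of $\beta$, we get $\mathbb E\log Q_{\hat s}\ge0.03\beta N$. On the other hand, Lemmas A.1 and A.3 give
$$\mathbb E\log Q_{\hat s}\le C\ell\,(p+mnH)\le C\big(\ell p+\ell^4mB/K\big).$$
Since $\beta=1/(400r)$, the theorem follows. $\square$

# D The Proof of Theorem 3.2

We use one probe for the prior throughout, so that no loss accumulates over the turns. The price is a subspace of dimension about $L^2$.

Set $\beta=1/400$ and $H=\lceil2L^2\rceil$. By (4), $nH\le CB^2/(KN)$. Take $\nu=\gamma^n$. Let $\sigma_j$ draw $z$ uniformly from $\{\pm H^{-1/2}\}^H$ and set $x=M_jz$. This is a probe for $\gamma$.

**Step 1: A second moment.** Suppose $0\le g\le e^L$ and $\gamma(g)\le1$. Given two independent draws $z,z'$, the Gaussian vectors $M_jz$ and $M_jz'$ have correlation $\rho=\langle z,z'\rangle$. Cauchy–Schwarz and (3) give
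$$\mathbb E_{M_j}[g(M_jz)g(M_jz')]\le\|T_{\sqrt{|\rho|}}\,g\|_2^2\le e^{2L|\rho|}.$$
The variable $\rho$ is an average of $H$ independent signs, so
$$\mathbb E_{M_j}[\sigma_j(g)^2]\le\mathbb Ee^{2L|\rho|}\le2e^{2L^2/H}<6.\tag{10}$$

**Step 2: The test variables.** Let $Z_k[U;s]$ denote (5) with $\psi_j=\varphi_{kj}^s(z)$. Define
$$U_k^\tau=\frac{\mathbf 1_{A_k^\tau}}{\gamma^n(A_k^\tau)},\qquad Q_s=\prod_k\frac{Z_k[U_k^\tau;s]}{Z_k[1;s]}.$$
For fixed $M$ and $s$, each map $U\mapsto Z_k[U;s]/Z_k[1;s]$ is integration against a probability measure. Since $\mathbb P(\tau)=\prod_k\gamma^n(A_k^\tau)$, the number $\mathbb P(\tau)Q_s$ is the mass that the product of these measures gives to $\prod_kA_k^\tau$. These product sets are disjoint for distinct $\tau$. Hence $\mathbb EQ_s\le1$.

**Step 3: Their size at the trained network.** Condition on $\tau$, and put $\theta=\theta(\tau)$ and $\hat s=\hat s(\theta,M)$. For the denominators, $Z_k[1;s]=\prod_j(1+\beta\sigma_j(\psi_j))$, so
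$$\mathbb E_M\log Z_k[1;\hat s]\le\beta\sum_j\gamma(\varphi_{kj}^\theta)+\beta^2n.$$

For the numerators, decrease $\psi_j$ to $(\varphi_{kj}^\theta(M_jz)-\beta)_+$. Apply Lemma B.3 with $\mu=\nu_k^\tau$, $w_j=h_{kj}^\tau$, $\varphi_j=\varphi^\theta_{kj}$ and $\lambda=e^L$. Its first hypothesis holds because $|\psi_j-\varphi_j|\le\beta$ under the probe, and its second is (10). Moreover, $\mu(\log U_k^\tau)=\mathrm{KL}(\mu\|\gamma^n)$ and $\gamma((w_j-e^L)_+)\le\mu_j(w_j>e^L)$. Therefore
$$\mathbb E_M\log Z_k[U_k^\tau;\hat s]\ge\beta\sum_j\nu_k^\tau(\varphi_{kj}^\theta)-2\beta\sum_j\nu_k^\tau(h_{kj}^\tau>e^L)-30\beta^2n.$$

Sum over $k$ and average over $\tau$. By (2) and Lemma A.2,
$$\mathbb E\log Q_{\hat s}\ge(0.71-0.06-0.55)\beta N-31\beta^2N\ge0.02\beta N.$$
Lemmas A.1 and A.3 bound the left side by $C\ell\big(p+mB^2/(KN)\big)$. $\square$

# E The Proof of Theorem 4.1

**Step 1: Each neuron fits its group.** For $s\le H$ and $t\ge0$, all singular values of an $s\times H$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt H$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001]. Fix a group $I$. For large $C_0$, the singular values of $A$ thus lie in $[0.9,1.1]$ except with probability $N^{-4}$. We work on this event, where $\|AA^\top-\mathrm{Id}\|\le0.21$.

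Let $e^t=b-Au^t$. We show by induction that $\|e^t\|\le R_t$. This holds at $t=0$ because $b\in[1,3]^{|I|}$. If it holds at time $t$, every local vector has norm at most $1.1R_t$, so no clipping occurs. At most $S$ agents belong to the group, so $q^t=A^\top e^t+\xi^t$ with a total rounding error $\|\xi^t\|\le R_t/8$. Therefore
$$\|e^{t+1}\|=\|(\mathrm{Id}-AA^\top)e^t-A\xi^t\|\le(0.21+1.1/8)R_t\le R_{t+1}.$$

For $i\in I$, we have $\langle w_I,x_i\rangle-1=y_i+1-e_i^T$. Since $y_i+1\ge0$, the output of the neuron is within $|e_i^T|$ of $y_i+1$.

**Step 2: Each neuron is inactive elsewhere.** On the same event,
$$\|u^T\|\le(1.1+1/8)\sum_tR_t\le8\sqrt S,\qquad\text{so}\qquad\|w_I\|^2\le\frac{64}{C_0\log N}.$$
For $i\notin I$, the input $x_i$ is independent of all data in the group. Conditionally on those data,
$$\mathbb P(\langle w_I,x_i\rangle>1)\le\exp\Big(-\frac1{2\|w_I\|^2}\Big)\le N^{-C_0/128}\le N^{-4}.$$
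The total failure probability in Steps 1–2 is at most $mN^{-4}+mN^{-3}\le1/N$. Outside these events,
$$f(\theta)\le\tfrac12\lceil N/S\rceil R_T^2\le9N4^{-T}\le\epsilon.$$
All $\|w_I\|$ are at most $1$, and all biases and output weights have magnitude at most $1$. The parameter norm is thus $O(\sqrt m)$.

**Step 3: Counting bits.** Both the agents and the groups occupy intervals in the list of samples. Hence there are at most $K+m$ pairs consisting of a group and an agent in it. In each round, each pair exchanges two vectors of $H$ entries. Every entry is an integer multiple of the grid size, with multiplier $O(S^2\sqrt H)$, and so takes $O(\log N)$ bits. The total is
$$O\big((K+m)HT\log N\big)=O\Big(\Big(N+\frac{KN}m\Big)\log^2\!N\,\log\frac{9N}\epsilon\Big).\qquad\square$$
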